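# Storage capacity of a perceptron for patterns without low-order correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine to which order the correlations of random patterns must be known in order to fix the storage capacity of a perceptron with $N$ inputs. Suppose that the patterns, multiplied by their outputs, have the same moments up to order $t$ as independent standard gaussian patterns. If $t/\ln N\to\infty$, we prove that the capacity has Gardner's value for every stability $\kappa\ge0$, and in particular that $\alpha_c=2$ for $\kappa=0$. The order $\ln N$ is optimal: for every $\alpha>2$ there is such an ensemble, with $t$ a small multiple of $\ln N$, in which $\alpha N$ patterns can be stored. With $t$ a small multiple of $\ln N/\ln\ln N$ we construct $N+1$ patterns in general position which cannot be stored, so that Cover's lower limit $\alpha_c=1$ is attained. All statements hold with probability tending to one.

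&nbsp;

A perceptron with $N$ inputs can learn any outputs on $N$ patterns in general position, and it can learn independent random outputs on about $2N$ of them (Cover 1965). For independent gaussian patterns and a prescribed stability $\kappa\ge0$, Gardner (1988) found the capacity

$$
\alpha_G(\kappa)=1\big/\,\mathbb E\,(\kappa+Z)_+^2 ,
$$

where $Z$ is a standard gaussian variable, so that $\alpha_G(0)=2$. Proofs were given by Shcherbina and Tirozzi (2003) and by Stojnic (2013).

López, Schröder and Opper (1995) showed how correlations change this value. Pairs of similar patterns with opposite outputs lower the capacity to $4/3$, and tuples of $m$ patterns lower it to $2m/(2m-1)$, which approaches Cover's limit of 1. Their motivation was a perceptron which predicts the sign of the next term of a random sequence, for which simulations give a capacity below 2 (see also Schröder *et al* 1996). They proposed to look for the cause of such reductions in the correlation matrix of the patterns.

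For the sequence itself this matrix shows nothing. Let the terms $\zeta_i$ be independent and symmetric, with unit variance and no atom at zero. The patterns multiplied by their outputs have components $\zeta_{\mu+i-1}\,\mathrm{sign}\,\zeta_{\mu+N}$. In a product of components from two different patterns, the later sign is independent of all other factors. The first and second moments are therefore exactly those of independent patterns. A difference appears only at third order, in products such as $(\zeta_a\,\mathrm{sign}\,\zeta_b)(\zeta_b\,\mathrm{sign}\,\zeta_c)(\zeta_a\,\mathrm{sign}\,\zeta_c)$. This raises the question of the present letter: up to which order can the correlations that determine the capacity stay hidden?

Let $X$ be the $p\times N$ matrix whose rows are the patterns multiplied by their outputs, and put $A=X/\sqrt N$. The optimal stability is

$$
\kappa(X)=\max_{|J|^2=N}\ \min_\mu\,(AJ)_\mu ,
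$$

and the patterns can be stored if and only if $\kappa(X)>0$. We call an ensemble *uncorrelated to order $t$* if every monomial of degree at most $t$ in the entries of $X$ has the same expectation as for independent standard gaussian entries. This holds, for example, if any $t$ entries are independent standard gaussians. We prove three statements.

**(I)** *Fix $\kappa\ge0$ and $\alpha>0$ with $\alpha\ne\alpha_G(\kappa)$, and let $p=\lfloor\alpha N\rfloor$. There is a constant $C=C(\alpha,\kappa)$ such that, for all ensembles uncorrelated to an order $t\ge C\ln N$,*

$$
\lim_{N\to\infty}\mathbb P\big(\kappa(X)>\kappa\big)=
\begin{cases}1&\text{if }\alpha<\alpha_G(\kappa),\\ 0&\text{if }\alpha>\alpha_G(\kappa).\end{cases}
$$

**(II)** *For every $\alpha>2$ there is a constant $c=c(\alpha)>0$ and, for large $N$, an ensemble of $\lfloor\alpha N\rfloor$ patterns which is uncorrelated to order $\lfloor c\ln N\rfloor$ and can be stored with probability tending to one.*

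**(III)** *There is a constant $c>0$ and, for large $N$, an ensemble of $N+1$ patterns which is uncorrelated to order $\lfloor c\ln N/\ln\ln N\rfloor$ and can be stored with probability tending to zero.*

The ensembles in (II) and (III) have densities, so their patterns are almost surely in general position. In particular, any $N$ of the patterns in (III) can be stored.

We begin with two consequences of gaussian hypercontractivity. This states that a polynomial $F$ of degree $d$ in gaussian variables obeys $\|F\|_q\le(q-1)^{d/2}\|F\|_2$ for $q\ge2$ (Janson 1997). An event holds *overwhelmingly* if its failure probability decays faster than any power of $N$, uniformly in the indices involved. The letter $\ell$ denotes any factor of size $(\ln N)^{O(1)}$. Taking $q=(\ln N)^2$ shows that, for polynomials of bounded degree,

$$
|F|\le\ell\,\|F\|_2\quad\text{overwhelmingly.}\tag{1}
$$

The second consequence carries estimates from the gaussian ensemble to all others. Fix $a>0$, and put $L=\lceil(2/a)\ln N\rceil$ and $t=6L$. Let $F$ be a polynomial in $X$ of degree at most $d\le3L$, and suppose that $|F|\le e^{-ad}$ overwhelmingly for gaussian $X$. Then every ensemble uncorrelated to order $t$ satisfies, for large $N$,

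$$
\mathbb P\big(|F|>e^{-ad/2}\big)\le2N^{-3}.\tag{2}
$$

To see this, let $k$ be the largest even integer with $kd\le t$, so that $kd\ge t/2$. For gaussian $X$, hypercontractivity applied to $F^{k/2}$ gives $(\mathbb EF^{2k})^{1/2}\le3^{t/2}\,\mathbb EF^k$. By the Cauchy–Schwarz inequality,

$$
\mathbb EF^k\le e^{-adk}+3^{t/2}\,\mathbb P\big(|F|>e^{-ad}\big)^{1/2}\,\mathbb EF^k .
$$

Since $3^{t/2}$ is a power of $N$, we get $\mathbb EF^k\le2e^{-adk}$. This moment is the same in the other ensemble, and Markov's inequality gives the bound $2e^{-at/4}\le2N^{-3}$.

To prove (I) we construct the couplings below capacity, and a certificate of their non-existence above capacity, as polynomials in $X$. We then apply (2) to $O(N^2)$ polynomials. The constant $a$ will depend only on $\alpha$ and $\kappa$, and $C=13/a$ will do.

The construction starts from a fixed polynomial $f=\sum_{n=0}^rf_n\mathrm{He}_n$, expanded in monic Hermite polynomials, with

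$$
f_0\ne0,\qquad f_1\ne0,\qquad \mathbb Ef'(Z)^2<m:=\mathbb Ef(Z)^2.\tag{3}
$$

The numbers $w_n=n!f_n^2/m$ form a probability distribution with mean $\mathbb Ef'(Z)^2/m<1$. A branching process with this offspring law is subcritical. Let $\pi_d$ be the probability that its total size is $d$. Then

$$
\pi_{d+1}=\sum_nw_n\sum_{d_1+\dots+d_n=d}\pi_{d_1}\cdots\pi_{d_n},\qquad
\sum_{d\ge1}\pi_d=1,\qquad \pi_d\ge w_0w_1^{d-1}.
$$

Moreover $\sum_{d>D}\pi_d=O(e^{-bD})$ for some $b>0$, because the number of offspring is bounded.

Write $Z=\sum_{d\ge1}Z_d$ with independent centred gaussians $Z_d$ of variance $\pi_d$. Using Wick products, define

$$
\Lambda_d=\sum_nf_n\sum_{d_1+\dots+d_n=d}:Z_{d_1}\cdots Z_{d_n}:\;,\qquad\Lambda_0=f_0 .
$$

Thus $\Lambda_d$ is a polynomial of degree at most $r$ in $Z_1,\dots,Z_d$. Wick's rule and the recursion for $\pi_d$ give

$$
\mathbb E\Lambda_i\Lambda_j=m\pi_{j+1}\delta_{ij},\qquad
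\mathbb E\Lambda_iZ_j=f_1\pi_j\delta_{ij},\qquad
\sum_{d\ge0}\Lambda_d=f(Z)\ \text{ in }L^2.\tag{4}
$$

Let $p=\lfloor\alpha N\rfloor$ and let $\beta$ be a constant with $\alpha\beta^2m=1$. Starting from $J_0=0$ and $\lambda_0=f_0(1,\dots,1)$, we iterate

$$
J_{d+1}=\beta\,(A^T\lambda_d-\alpha f_1J_d),\qquad
h_{d+1}=AJ_{d+1}-\beta\lambda_d,\qquad
\lambda_{d+1}=\Lambda_{d+1}(h_1,\dots,h_{d+1}),\tag{5}
$$

where the last equation is applied row by row. By induction, the entries of $J_d$ have degree at most $2d-1$ in $X$, and those of $h_d$ and $\lambda_d$ have degree at most $2d$. We stop at $d=D:=\lceil(\ln\ln N)^2\rceil$. With this choice $\ell=e^{o(D)}$ and $e^{O(D^2)}=N^{o(1)}$.

Suppose that $X$ is gaussian. We claim that there are independent vectors $y_d\in\mathbb R^N$ and $z_d\in\mathbb R^p$, with independent $\mathcal N(0,\pi_d)$ entries, such that overwhelmingly

$$
\|J_d-y_d\|_\infty,\quad\|h_d-z_d\|_\infty,\quad\|\lambda_d-\Lambda_d(z_1,\dots,z_d)\|_\infty\ \le\ N^{-1/3}\qquad(d\le D+1).\tag{6}
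$$

The proof uses the conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). We reveal the products $A^T\lambda_0,\,AJ_1,\,A^T\lambda_1,\dots$ in this order. Let $P$ and $Q$ project onto the spans of the vectors $\lambda_j$ and $J_j$ that have been multiplied so far. Given the results, $A$ is distributed as

$$
PA+(1-P)AQ+(1-P)\tilde A(1-Q),\tag{7}
$$

where the first two terms are known and $\tilde A$ is an independent copy of $A$.

Assume that all vectors computed so far are within $\epsilon$ of their counterparts in (6), where $N^{-1/2}\le\epsilon\le N^{-1/3}$. By (1) and (4), their entries are at most $\ell$, and up to errors $\ell\epsilon$

$$
\frac{J_i\cdot J_j}N=\pi_j\delta_{ij},\qquad
\frac{\lambda_i\cdot\lambda_j}N=\frac{\pi_{j+1}}{\beta^2}\,\delta_{ij},\qquad
\frac{\lambda_i\cdot h_j}N=\alpha f_1\pi_j\delta_{ij}.\tag{8}
$$

Since $\pi_j\ge e^{-O(D)}$, the first two of these matrices have inverses of norm $e^{O(D)}$. Consequently, if $|\lambda_j\cdot x|\le N\eta$ for all $\lambda_j$ used so far, then $Px$ is a combination of the $\lambda_j$ with coefficients at most $e^{O(D)}\eta$. The same holds for $Q$ and the $J_j$. We write $\approx$ for equality up to $e^{O(D)}\epsilon$ in every entry.

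If the next product is $AJ_{d+1}$, then (7) gives

$$
AJ_{d+1}=PAJ_{d+1}+(1-P)AQJ_{d+1}+\frac{|(1-Q)J_{d+1}|}{\sqrt N}\,(1-P)g .
$$

Here $g$ is a standard gaussian vector independent of the past, whose component $Pg$ is supplied by additional randomness. We treat the three terms in turn.

- By (5), $\lambda_j\cdot AJ_{d+1}=(J_{j+1}/\beta+\alpha f_1J_j)\cdot J_{d+1}$. By (8) this equals $\beta\lambda_j\cdot\lambda_d$ up to $N\ell\epsilon$. Hence $PAJ_{d+1}\approx\beta\lambda_d$.
- By (8), $QJ_{d+1}$ is a combination of $J_1,\dots,J_d$ with coefficients at most $e^{O(D)}\epsilon$. Since $AJ_j=h_j+\beta\lambda_{j-1}$ has entries at most $\ell$, the second term is $\approx0$.
- By independence, $|\lambda_j\cdot g|\le\ell\sqrt N$ overwhelmingly, so $Pg\approx0$. The prefactor is $\approx\sqrt{\pi_{d+1}}$.

Thus $h_{d+1}\approx z_{d+1}:=\sqrt{\pi_{d+1}}\,g$. As $\Lambda_{d+1}$ has bounded degree and its coefficients have total size $D^{O(1)}$, also $\lambda_{d+1}\approx\Lambda_{d+1}(z_1,\dots,z_{d+1})$.

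If the next product is $A^T\lambda_d$, then in the same way

$$
A^T\lambda_d=QA^T\lambda_d+(1-Q)A^TP\lambda_d+\frac{|(1-P)\lambda_d|}{\sqrt N}\,(1-Q)g' .
$$

Now $J_j\cdot A^T\lambda_d=(h_j+\beta\lambda_{j-1})\cdot\lambda_d$, so (8) gives $QA^T\lambda_d\approx\alpha f_1J_d$. The second term is again $\approx0$, and the third is $\approx\sqrt{\pi_{d+1}}\,g'/|\beta|$. Hence $J_{d+1}\approx y_{d+1}:=\mathrm{sign}(\beta)\sqrt{\pi_{d+1}}\,g'$. After $2D+2$ products the error is $e^{O(D^2)}N^{-1/2}$, which proves (6).

We now sum the iterates. Put $J=\sum_{d=1}^{D+1}J_d$, $h=\sum_{d=1}^{D+1}h_d$ and $\lambda=\sum_{d=0}^D\lambda_d$. For every matrix $X$, (5) gives

$$
AJ=h+\beta\lambda,\qquad A^T\lambda=(1/\beta+\alpha f_1)\,J-\alpha f_1J_{D+1}.\tag{9}
$$

Consider the quantities

$$
\lambda_\mu-f(h_\mu),\qquad (J_{D+1})_i,\qquad |J|^2/N-1,\qquad p^{-1}\textstyle\sum_\mu\lambda_\mu-f_0.\tag{10}
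$$

They are polynomials of degree $O(D)$ in $X$. For gaussian $X$ they are overwhelmingly at most $\ell e^{-bD/2}$, by (1), (4), (6) and the tail bound on $\pi_d$. For small $a$ we can therefore apply (2). *In every ensemble uncorrelated to order $6L$, all the quantities (10) tend to zero uniformly, with probability tending to one.*

It remains to choose $f$. Any function $(x-x_0)_+$ is a limit of squares $u^2$ of polynomials in the norm $(\mathbb Ef^2+\mathbb Ef'^2)^{1/2}$. Indeed, it is the limit as $\eta\to0$ of the positive functions $\frac12[x-x_0+\sqrt{(x-x_0)^2+\eta^2}]$. Their square roots have bounded derivatives, and polynomials are dense in the gaussian Sobolev space $W^{1,4}$. For the functions $(\kappa'\pm x)_+$ with $\kappa'>0$, integration by parts gives

$$
f_0>0,\qquad \mathbb Ef'^2=|f_1|>0,\qquad m=|f_1|+\kappa'f_0=1/\alpha_G(\kappa').\tag{11}
$$

Hence (3) holds for all sufficiently close approximations. We will run (5) at a load $\alpha'$ determined by $f$. This is allowed, because deleting patterns or appending independent gaussian ones preserves the order to which an ensemble is uncorrelated.

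Let first $\alpha<\alpha_G(\kappa)$. Choose $\kappa'>\kappa$ with $\alpha<\alpha_G(\kappa')$. Take $f=\kappa'-x+u^2$ so close to $(\kappa'-x)_+$ that $\alpha':=1/m>\alpha$. Append patterns up to the load $\alpha'$ and take $\beta=1$. By (9) and (10), $|J|^2=N(1+o(1))$, and for all $\mu$

$$
(AJ)_\mu=h_\mu+f(h_\mu)+o(1)\ge\kappa'-o(1).
$$

This proves the first half of (I).

Next let $\kappa>0$ and $\alpha>\alpha_G(\kappa)$. Choose $0<\kappa'<\kappa$ with $\alpha_G(\kappa')<\alpha$. Take $f=\delta+u^2$, with $\delta>0$, so close to $(\kappa'+x)_+$ that $\alpha':=1/m<\alpha$ and $|m-f_1|/f_0<\kappa$. This is possible by (11). Keep $\lfloor\alpha'N\rfloor$ patterns and take $\beta=-1$. All $\lambda_\mu$ are then positive, and every $w$ with $|w|^2=N$ satisfies

$$
\min_\mu(Aw)_\mu\le\frac{\lambda\cdot Aw}{\sum_\mu\lambda_\mu}\le\frac{|\alpha'f_1-1|}{\alpha'f_0}+o(1)=\frac{|m-f_1|}{f_0}+o(1)<\kappa .
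$$

The case $\kappa=0$, $\alpha>2$ needs more care, since arbitrarily small stabilities must be excluded. Take $f=\delta+u^2$ close to $(\kappa'+x)_+$, with $\kappa'>0$ so small that $\alpha':=m/f_1^2<\alpha$. This is possible because $m/f_1^2\to2$ as $\kappa'\to0$ in (11). Note that $\alpha'>1$. Keep $\lfloor\alpha'N\rfloor$ patterns and take $\beta=-1/(\alpha'f_1)$. Then $\lambda_\mu\ge\delta-o(1)$, and (9) becomes

$$
A^T\lambda=\omega:=-\alpha'f_1J_{D+1}.
$$

We have to remove the residual $\omega$ without making any entry of $\lambda$ negative. Put

$$
\gamma=(2+\sqrt{\alpha'})^{-2},\qquad B=1-\gamma A^TA,\qquad\chi_j=\gamma AB^j\omega,\qquad\lambda'=\lambda-\sum_{j<L}\chi_j .
$$

Then $A^T\lambda'=B^L\omega$ identically. For gaussian $X$, the singular values of $A$ lie overwhelmingly within any fixed distance of $[\sqrt{\alpha'}-1,\sqrt{\alpha'}+1]$ (Davidson and Szarek 2001). Hence $0\le B\le\theta$ for a constant $\theta<1$, and $|\chi_j|\le\ell\sqrt N\,\theta^je^{-bD/2}$. We claim that overwhelmingly

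$$
\|\chi_j\|_\infty\le\ell\,\theta^je^{-bD/2}.\tag{12}
$$

Condition on the products up to $A^T\lambda_D$. They determine $\omega$ and the space $W$ spanned by $\lambda_0,\dots,\lambda_D,h_1,\dots,h_D$. The known part of (7) has its columns in $W$. So the conditional law of $A$ is invariant under $A\mapsto OA$ for every orthogonal $O$ which fixes $W$ pointwise, and this map sends $\chi_j$ to $O\chi_j$. The component of $\chi_j$ orthogonal to $W$ therefore has a uniformly random direction, and its entries are at most $\ell|\chi_j|/\sqrt N$.

For the other component, note that $W$ is also spanned by $\lambda_0$, the $h_d$ and the $\lambda_d-f_1h_d$. The corresponding polynomials $\Lambda_0$, $Z_d$ and $\Lambda_d-f_1Z_d$ are mutually orthogonal. Each either vanishes identically, in which case the vector vanishes too, or has norm at least $e^{-O(D)}$. Divide the non-zero vectors by these norms. By (1) and (6) they then have entries at most $\ell$, and their Gram matrix is $p(1+o(1))$ in operator norm. Thus $\|x\|_\infty\le\ell|x|/\sqrt N$ for all $x\in W$, and (12) follows.

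The entries of $\chi_j$ have degree at most $2(D+j+1)$. Those of $B^L$ and $B^L\omega$ have degree at most $3L$ and are overwhelmingly at most $\theta^L\sqrt N$. Choose $a$ so small that (2) applies to all of them. In the given ensemble we obtain, with probability tending to one,

$$
\sum_{j<L}\|\chi_j\|_\infty\le\sum_{j\ge0}e^{-a(D+j+1)}\to0,\qquad\|B^L\|\le N^{-2},\qquad|B^L\omega|\le N^{-2}.
$$

The first bound gives $\lambda'_\mu\ge\delta/2$ for all $\mu$. The second gives $\|B\|\le N^{-2/L}\le e^{-a/2}$, so the smallest singular value of $A$ is bounded below by a positive constant. If all entries of $Aw$ are non-negative, then

$$
\tfrac12\delta\,|Aw|\le\lambda'\cdot Aw=B^L\omega\cdot w\le N^{-2}|w| .
$$

For large $N$ this forces $w=0$, and the proof of (I) is complete.

Let us now turn to the two examples. In each we replace a gaussian matrix by a degenerate one with the same low-order invariants. Two elementary facts are needed.

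The first is a standard form of the open mapping theorem (Graves 1950). Let $\psi$ be a smooth map on the ball $|x|\le\rho$, and let $G$ be a matrix with $GG^T\ge\sigma^2>0$. Then

$$
\|D\psi-G\|\le\sigma/2\ \text{ on the ball}\quad\Longrightarrow\quad\psi\text{ attains every }y\text{ with }|y-\psi(0)|\le\sigma\rho/2.\tag{13}
$$

Indeed, $x\mapsto G^T(GG^T)^{-1}(y-\psi(x)+Gx)$ is a contraction of the ball. Its fixed point solves $\psi(x)=y$ and depends measurably on the data.

The second fact restores general position. Fix $N$, $p$ and $t$. *Suppose that an ensemble is uncorrelated to order $t$ and lies in the closure of an open set $\mathcal O$ with probability at least $1-\epsilon$. Then for every $\eta>0$ there is an ensemble with a density which is uncorrelated to order $t$ and lies in $\mathcal O$ with probability at least $1-\epsilon-\eta$.*

To prove this, replace $X$ by a uniform point of a small ball within distance $\rho$ of $X$, choosing the ball inside $\mathcal O$ whenever $X$ is in the closure. The moments up to order $t$ change by $O(\rho)$. Now multiply the gaussian density by $1+q(X)1_{\{|X|\le1\}}$, where $q$ is a small polynomial of degree at most $t$. The resulting change of the moments of orders $0,\dots,t$ is an invertible linear function of $q$, since it is given by a Gram matrix. So all moment vectors close to the gaussian one belong to probability densities. For small $\rho$, mixing in such a density with weight $\eta$ cancels the error exactly.

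For (II), let $t=\lfloor c\ln N\rfloor$. Write a gaussian matrix as $A=U\,\mathrm{diag}(\sqrt{x_i})\,V^T$, where $U$ and $V$ are uniformly distributed orthonormal frames independent of the eigenvalues $x_1,\dots,x_N$ of $A^TA$. Averaging a polynomial of degree at most $t$ in $A$ over $U$ and $V$ gives a symmetric polynomial in the $x_i$ of degree at most $t/2$. We may therefore change the $x_i$ at will, as long as we preserve the power sums $\sum_ix_i^k$ for $k\le t$.

With probability tending to one, the $x_i$ lie in a fixed interval $[x_-,x_+]\subset(0,\infty)$, and their distribution function is uniformly within $N^{-1/4}$ of the Marchenko–Pastur law. The latter follows from the rate $O(N^{-1/2})$ of Götze and Tikhomirov (2004). On this event we set $x_N$ to zero and compensate with the other eigenvalues. Otherwise we change nothing.

Let $q$ be a polynomial of degree less than $t$ whose coefficient vector has unit length. The Marchenko–Pastur density is bounded below on some interval. Expanding $q$ in the Legendre polynomials of that interval shows that the Marchenko–Pastur average of $q^2$ is at least $e^{-O(t)}$. The maximum and the total variation of $q^2$ on $[x_-,x_+]$ are $e^{O(t)}$. For small $c$ it follows that $\sum_{i<N}q(x_i)^2\ge Ne^{-O(t)}$.

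This says that the Jacobian $G_{ki}=x_i^{k-1}$ of the map $(x_i)_{i<N}\mapsto(\sum_{i<N}x_i^k/k)_{k\le t}$ obeys $GG^T\ge Ne^{-O(t)}$. On the ball of radius $x_-/2$ around $(x_i)_{i<N}$ the Jacobian changes by at most $e^{O(t)}$. The required increment $(x_N^k/k)_{k\le t}$ also has length $e^{O(t)}$. For small $c$, (13) therefore supplies positive values $x_1',\dots,x_{N-1}'$ which, together with $x_N'=0$, reproduce the power sums.

The new matrix annihilates a unit vector $w$. Adding $\eta w$ to every pattern makes the patterns storable, for any $\eta>0$. So the matrix lies in the closure of the open set of storable matrices, and the second fact completes the proof of (II).

For (III), let $p=N+1$ and $t=\lfloor c\ln N/\ln\ln N\rfloor$, and let $S$ be the set of the first $\lceil\sqrt N\rceil$ rows. If the patterns in $S$ sum to zero, they cannot be stored. Such a tuple sits at the most negative overlap considered by López *et al*. We will hide it by adjusting the remaining patterns. Rotating the rows would destroy the obstruction, so only permutations are available and there are many more invariants to preserve.

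A *diagram* $H$ is a connected bipartite multigraph with row vertices, column vertices and between 1 and $t$ edges, taken up to isomorphism. If $H$ has $v$ vertices, define

$$
Y_H(X)=N^{-v/2}\sum_\varphi\ \prod_{xy}\mathrm{He}_{k_{xy}}\big(X_{\varphi(x)\varphi(y)}\big).
$$

Here $\varphi$ labels the row vertices by distinct rows and the column vertices by distinct columns, and $k_{xy}$ is the number of edges between $x$ and $y$. We write $T$ for any factor of size $t^{O(t)}$, so that $T\le N^{O(c)}$. There are at most $T$ diagrams.

Every polynomial of degree at most $t$ which is invariant under permutations of the rows and of the columns is a polynomial in the $Y_H$. Indeed, the invariant polynomials are spanned by the analogous sums for multigraphs which need not be connected. Such a sum equals the product of the sums for its components, up to terms with fewer vertices and no more edges. The assertion follows by induction on the number of vertices.

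The main step is the following claim about the vector $Y=(Y_H)$:

$$
\text{every }y\text{ with }|y|\le\tfrac15N^{1/20}\text{ equals }Y(X'')\text{ for some }X''\text{ whose rows in }S\text{ sum to zero.}\tag{14}
$$

Let $X'$ be obtained from a gaussian matrix by subtracting from each row in $S$ the mean of these rows. Let $\hat Y_K$ be the part of $Y_K$ in which no row label lies in $S$. The gradient $\nabla\hat Y_K$ is a $p\times N$ matrix which vanishes on the rows in $S$. We look for $X''$ in the form $X'+\sum_Ka_K\nabla\hat Y_K(X')$. Its invariants are

$$
\psi_H(a)=\sum_{j=0}^t\frac1{j!}\sum_{K_1,\dots,K_j}\Gamma(H;K_1,\dots,K_j)\,a_{K_1}\cdots a_{K_j},
$$

where $\Gamma(H;K_1,\dots,K_j)=\nabla^jY_H[\nabla\hat Y_{K_1},\dots,\nabla\hat Y_{K_j}]$, evaluated at $X'$.

We estimate the moments of these coefficients by Wick's rule. Each summand of $Y_H$ or $\hat Y_K$ is a Wick product with one factor for every edge. In a product of several such sums we call each of them a *copy*. The generating function

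$$
\mathbb E\prod_ke^{\theta_k\cdot X'-|\theta_k|^2/2}=\exp\Big[\sum_{k<l}\theta_k\cdot\theta_l-\frac1{2|S|}\sum_i\Big(\sum_k\sum_{\mu\in S}\theta_{k,\mu i}\Big)^2\Big]
$$

shows that the expectation is a sum over pairings of all edges, with pairs of two kinds.

- A *plain pair* joins edges of different copies. It has weight 1 and requires equal row labels and equal column labels.
- An *$S$-pair* joins any two edges. It has weight $-1/|S|$ and requires equal column labels and row labels in $S$.

Contracting a derivative of $Y_H$ with $\nabla\hat Y_K$ amounts to prescribing a plain pair between $H$ and $K$. For $n\le2t+2$ copies there are at most $T^n$ pairings, including the choice of the prescribed pairs.

Fix a pairing and group the vertices into classes whose labels it forces to be equal. We may assume that no class contains two vertices of one copy, since otherwise the contribution vanishes. To a class of $k$ vertices we assign the sum over its label and the normalization $N^{-k/2}$. To a column class we also assign the weights of the $q$ different $S$-pairs which meet there. Each class then contributes at most $2N^{-\Delta/2}$, where

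$$
\Delta=\begin{cases}
k-2&\text{for a row class touched by no }S\text{-pair},\\
k-1&\text{for a row class touched by an }S\text{-pair},\\
k+q-2&\text{for a column class.}
\end{cases}
$$

Every vertex has an edge, so $\Delta\ge0$ in all cases. If $\Delta>0$, then $k\le3\Delta$. Call a copy *defective* if one of its vertices lies in a class with $\Delta>0$. The pairings of $n$ copies with at least $n_0$ defective copies thus contribute in total at most

$$
T^nN^{-n_0/6}.\tag{15}
$$

A class with $\Delta=0$ consists either of two vertices touched only by plain pairs, or of one vertex touched only by $S$-pairs. Suppose that a copy is not defective and has a plain pair with a second copy. Both ends of this pair lie in classes of the first type. All edges of either copy at these classes are therefore joined to the other copy by plain pairs, and their other ends again lie in classes of the first type. Since both diagrams are connected, *the two copies are joined entirely to each other by plain pairs.*

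We apply this to the three kinds of coefficient. For $j=0$, (15) gives $\mathbb E\,\Gamma(H)^2\le T$. Keeping only plain pairs gives in the same way $\mathbb E|Y(X)|^2\le T$ for gaussian $X$.

For $j\ge2$, the copy $H$ has prescribed pairs with at least two copies $K_i$, so it cannot be joined entirely to any one of them. All $2j$ copies $K_i$ in $\Gamma^2$ are therefore defective, and

$$
\mathbb E\,\Gamma(H;K_1,\dots,K_j)^2\le T^jN^{-j/3}.
$$

For $j=1$, the variance of $\Gamma(H;K)$ comes from pairings which link the two factors of $\Gamma^2$. In these $K$ is defective, so the variance is at most $TN^{-1/6}$. In the mean, pairings with an $S$-pair likewise contribute at most $TN^{-1/6}$. The remaining pairings sum to the value for a gaussian matrix,

$$
G_{HK}=\mathbb E\,\nabla Y_H\cdot\nabla\hat Y_K=|K|\;\mathbb E\,Y_H\hat Y_K ,
$$

where $|K|$ is the number of edges. By orthogonality of the Hermite products, $G$ is diagonal. Counting the labellings which avoid $S$ gives $G_{HH}\ge(1-(|S|+t)/N)^{t+1}\ge1/2$.

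By Markov's inequality we can now fix one realization of $X'$ for which

$$
|\psi(0)|\le T,\qquad\|D\psi(0)-G\|\le TN^{-1/12},\qquad
\sum_{H,K_1,\dots,K_j}|\Gamma(H;K_1,\dots,K_j)|\le T^jN^{-j/6}\quad(2\le j\le t).
$$

Choose $c$ so small that $T\le N^{1/100}$, and put $\rho=N^{1/20}$. On the ball $|a|\le\rho$,

$$
\|D\psi(a)-G\|\le TN^{-1/12}+\sum_{j\ge2}\big(T\rho N^{-1/6}\big)^j\to0 .
$$

By (13) with $\sigma=1/2$, the image of $\psi$ contains the ball of radius $\rho/4$ around $\psi(0)$. It therefore contains the ball of radius $\rho/5$ around the origin. This proves (14), with $X''$ in a bounded set.

Now draw a gaussian matrix $X$. With probability at least $1-25T/\rho^2\to1$ we have $|Y(X)|\le\rho/5$. In that case we replace $X$ by the matrix $X''$ with $Y(X'')=Y(X)$. Finally we permute the rows and the columns uniformly at random. The expectation of a polynomial of degree at most $t$ then depends only on its average over permutations. This average is a function of $Y$, which we have not changed. The ensemble is therefore exactly uncorrelated to order $t$.

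Let $\mathcal O$ be the set of matrices of rank $N$ for which $v^TX=0$ for some $v$ with positive entries. Since $p=N+1$, this set is open, and none of its members can be stored. The matrix $X''$ lies in its closure. To see this, project the columns orthogonally to $1_S+\eta(1,\dots,1)$, perturb them within that hyperplane to reach rank $N$, and let $\eta\to0$. The same holds after permutations, and the second fact completes the proof of (III).

The universality theorems for such thresholds that we know assume independent entries (Bayati *et al* 2015, Oymak and Tropp 2018) or an exact invariance, such as independent random signs (Cover 1965, Dudeja *et al* 2022). Statement (I) assumes neither. The question of how much independence a threshold needs has been studied for random graphs (Alon and Nussboim 2008), Boolean functions (Benjamini *et al* 2012) and random satisfiability (Caragiannis *et al* 2024). We know of no earlier answer for the perceptron.

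Several of our tools have been used before. The iteration (5) is a message passing scheme with orthogonal increments, in the spirit of Montanari (2019) and, for the perceptron, El Alaoui and Sellke (2022). Its terms correspond to the tree polynomials of Bayati *et al* (2015) and Jones and Pesenti (2024). A sparse, nearly dependent set of vectors was planted by Ding *et al* (2021) to study low-degree tests. Connected diagrams serve as the basic statistics in Hsieh *et al* (2026), and Jia and Vijayaraghavan (2026) match moments exactly by a convexity argument in another planted problem.

In summary, $\ln N$ is the order of correlation that decides whether a perceptron has the capacity of independent gaussian patterns. Agreement of the moments to any order much larger than $\ln N$ enforces Gardner's whole curve for $\kappa\ge0$, while agreement to any order much smaller than $\ln N$ does not even keep the capacity bounded. The largest reduction that Cover's theorem permits can be invisible in the correlation matrix, and in all moments up to order $c\ln N/\ln\ln N$.

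Some questions remain open. For a reduction of the capacity, (I) and (III) leave a factor $\ln\ln N$ undetermined. It arises because we preserve each of the $t^{O(t)}$ diagrams separately, and we expect that it can be removed. Our examples match moments exactly, but we have not shown that any $t$ of their patterns can be made independent. It would also be interesting to have the corresponding statements for binary patterns and for binary couplings.
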